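# A Sharp Boundary for the Existence of a Bootstrap with Many Instruments and Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** With heteroskedastic errors and $o(n)$ controls, the wild bootstrap handles Anderson–Rubin statistics with any number of instruments. We show that no bootstrap of the sample moments can remove the restriction on the controls. Take a Gaussian design with $\omega n$ controls and $\kappa n$ instruments, and let
$$\kappa^*(\omega)=\max_{s>0}\mathbb E\,\frac{G^2-\omega}{G^2+s},\qquad G\sim N(0,1).$$
If $\kappa>\kappa^*(\omega)$, no bootstrap is consistent for all low-leverage combinations of the instruments, however mild the heteroskedasticity. Yet the distribution of each combination remains consistently estimable. If $\kappa<\kappa^*(\omega)$, an explicit bootstrap is consistent on a fixed neighborhood of normal errors, so the boundary is sharp. For least squares, it follows that neither a consistent heteroskedasticity-robust bootstrap nor a consistent positive semidefinite covariance estimator exists once the ratio of regressors to observations exceeds about $0.217$.

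## 1 Introduction

Instrumental variable (IV) regressions often have many instruments and many controls at once. Interacting a few instruments with covariates, as in Angrist and Krueger (1991), raises both counts. The bootstrap is attractive in such regressions. One set of draws of the sample moments can be reused for every subset, combination and weighting of the instruments, whichever limit distribution applies.

Lim, Wang and Zhang (2024), henceforth LWZ, justify this for the Anderson–Rubin (AR) test. Their multiplier bootstrap is valid whether the number of instruments $K$ is fixed, diverges, or exceeds the sample size $n$. It requires the number of controls $d_w$ to be $o(n)$. They ask whether any resampling method works when $d_w$ is proportional to $n$, and whether one can work uniformly over both dimensions. Anatolyev and Sølvsten (2023) leave a similar question open. Several standard schemes are known to fail in this regime, but those failures leave room for a better scheme.

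This paper answers the question for all schemes that produce a bootstrap distribution for the vector of sample moments. First, above an explicit curve in the plane of $(d_w/n,K/n)$, every such scheme is inconsistent. The scheme may use the whole sample in any way, and the errors may be symmetric and arbitrarily close to standard normal. Second, the failure survives studentization, because no scheme can even estimate the probability that two moments have the same sign. Third, we construct a consistent bootstrap below the curve. Fourth, we show that each distribution in question is consistently estimable on both sides of the curve. Above it, the estimates cannot be the marginals of one probability law. Fifth, with Gaussian controls, a bootstrap that is valid for every $K$ exists if and only if $d_w=o(n)$. Sixth, the same curve gives a sharp threshold for bootstrapping least squares.

The results do not exclude conservative procedures, or critical values tuned to one prespecified statistic.

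**Relation to the literature:** Crudu, Mellace and Sándor (2021), Mikusheva and Sun (2022), and Dovì, Kock and Mavroeidis (2024) develop AR tests with normal critical values for diverging $K$. Anatolyev and Sølvsten (2023) give analytical critical values for the $F$ statistic with proportionally many controls. Li (2025) allows proportionally many covariates by inserting an adjustment factor into the wild bootstrap. These last two constructions are adapted to a given hypothesis and are compatible with our results.

The study of regression bootstraps in growing dimension goes back to Bickel and Freedman (1983) and, under heteroskedasticity, Mammen (1993). The closest negative results are those of El Karoui and Purdom (2018), who show that the pairs and residual bootstraps fail in proportional dimension. Pötscher and Preinerstorfer (2023) establish size failures for a family of wild bootstrap tests. Liang and Ma (2026) obtain positive results when the joint law of the data can be learned accurately. To our knowledge, no earlier lower bound for this problem covers all bootstraps.

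Cattaneo, Jansson and Newey (2018), Kline, Saggio and Sølvsten (2020), and Jochmans (2022) estimate variances consistently with many controls. Their estimators, like the unbiased estimator of Hartley, Rao and Kiefer (1969), need not be positive semidefinite. The conflict between nonnegativity and exact unbiasedness of quadratic estimators is classical (LaMotte, 1973). Here the conflict is with consistency, and it affects every estimator.

Our proof borrows reduced words from free probability (Voiculescu, 1991). Transforming such words letter by letter is the idea behind free products of completely positive maps (Boca, 1991). The boundary is located with the theorems of Silverstein and Bai (1995) and Gordon (1988).

**Structure of the paper:** Section 2 defines the problem. Sections 3 and 4 treat the two sides of the boundary, and Section 5 gives two applications. All proofs are in the Appendix.

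**Notations:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\circ$ for the Hadamard product. For $u\in\mathbb R^n$, $\operatorname{diag}f(u)$ is the diagonal matrix with entries $f(u_i)$. The variable $G$ is standard normal, with density $\phi$. Unnamed constants $c,C$ do not depend on $n$ and may change between lines.

## 2 Setup and Bootstrap Procedures

### 2.1 Setup

Consider the IV regression
$$\widetilde Y=\widetilde X\beta+W\Gamma+\varepsilon,$$
with controls $W\in\mathbb R^{n\times d_w}$, instruments $\widetilde Z\in\mathbb R^{n\times K}$ and an unrestricted first stage. We work under the null $\beta=\beta_0$, so that $y=\widetilde Y-\widetilde X\beta_0=W\Gamma+\varepsilon$ is observed.

Let $H$ be the projection onto the columns of $W$, and put $M=I-H$, $e=My$ and $Z=M\widetilde Z$. Let $\mathcal Z$ be the column space of $Z$, with dimension $k$ and projection matrix $P$.

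As in LWZ, inference is conditional on the design $(W,\widetilde Z)$, and $\mathbb E$ and $\mathbb P$ are conditional on it. We write $\bar{\mathbb E}$ when we also average over the design.

The errors are independent with mean zero and variances $\sigma_i^2$. We use two classes of error distributions.

- In $\mathcal Q_{C_0}$, with $C_0\ge1$, every error satisfies $\sigma_i^2\ge1/C_0$ and $\mathbb E\varepsilon_i^6\le C_0$.
- In $\mathcal P_\delta$, with $0<\delta\le1/2$, every error has an even density $p_i$ with $(1-\delta)\phi\le p_i\le(1+\delta)\phi$.

The second class is very small. It lies in $\mathcal Q_{30}$, satisfies the error assumptions of LWZ, and confines all variances to $[1-\delta,1+\delta]$. A supremum over either class also ranges over $\Gamma$ and the first stage.

### 2.2 Test Statistics

Each $z\in\mathcal Z$ is a combination of the instruments. Its sample moment is $z^\top e=z^\top\varepsilon$, and its AR statistic, before centering and scaling, is $(z^\top\varepsilon)^2$. We consider only combinations with low leverage:
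$$\mathcal Z(\eta)=\{z\in\mathcal Z:\ |z|=1,\ \max_i|z_i|\le\eta\}.$$
When $\eta\to0$, Lyapunov's theorem makes these moments uniformly asymptotically normal.

### 2.3 Bootstrap Consistency

A *bootstrap* is any rule that assigns to the sample $\mathcal D=(\widetilde Y,\widetilde X,\widetilde Z,W)$ a probability law $\mathbb P^*$ for a vector $\varepsilon^*\in\mathbb R^n$. The bootstrap version of $z^\top\varepsilon$ is $z^\top\varepsilon^*$. This covers every scheme that outputs a copy of $Z^\top e$ in the row space of $Z$, including the wild, residual, pairs, block and model-based bootstraps. The coordinates of $\varepsilon^*$ may be dependent and need not have moments.

We call a bootstrap *consistent* on a class $\mathcal P$ if, for every sequence $\eta_n\to0$,
$$\sup_{\mathcal P}\ \sup_{z\in\mathcal Z(\eta_n)}\ \mathbb E\sup_t\left|\mathbb P^*\{(z^\top\varepsilon^*)^2\le t\}-\mathbb P\{(z^\top\varepsilon)^2\le t\}\right|=o_P(1).\tag{2.1}$$
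The left side depends only on the design.

**Remark 2.1.** The supremum over $z$ is outside the expectation. The bootstrap therefore has to work for one combination at a time, chosen without seeing the errors. Consistency for all single combinations is a minimal demand on a scheme meant to serve any choice of instruments.

## 3 Impossibility above the Boundary

**Assumption 1.**

1. The rows of $(W,\widetilde Z)$ are i.i.d. centered normal with a nonsingular covariance matrix.
2. $\omega_n=d_w/n\to\omega\in(0,1)$ and $k/n\to\kappa>0$.

Here $k=\min(K,n-d_w)$, so $\kappa\le1-\omega$, with equality when $K\ge n$. We use Assumption 1.1 only through the fact that $(H,P)$ is a fixed pair of projections conjugated by a uniformly random orthogonal matrix.

Define
$$\kappa^*(\omega)=\max_{s>0}\mathbb E\,\frac{G^2-\omega}{G^2+s}.\tag{3.1}$$
Lemma D.1 shows that $\kappa^*$ is continuous and strictly decreasing, that $0<\kappa^*(\omega)<1-\omega$, and that $1-\kappa^*(\omega)\sim\sqrt{2\pi\omega}$ as $\omega\to0$. The boundary therefore falls quickly when controls are added:

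| $\omega$ | 0.01 | 0.05 | 0.075 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|---|
| $\kappa^*(\omega)$, rounded | 0.77 | 0.53 | 0.45 | 0.39 | 0.19 | 0.06 |

We prove the lower bound for a target that does not depend on scale. Let
$$\varrho(z_1,z_2)=\mathbb E[\operatorname{sgn}(z_1^\top\varepsilon)\operatorname{sgn}(z_2^\top\varepsilon)],$$
and let $\varrho^*(z_1,z_2)$ be its bootstrap version, with $\operatorname{sgn}0=0$. The risk of a bootstrap is
$$r_n=\sup_{\mathcal P_\delta}\ \sup_{z_1,z_2}\ \mathbb E|\varrho^*(z_1,z_2)-\varrho(z_1,z_2)|.$$
The inner supremum is over *admissible* pairs, meaning that $z_1,z_2\in\mathcal Z(n^{-1/2}\log n)$ and $|z_1^\top z_2|\le1/2$.

**Theorem 3.1.** *Suppose Assumption 1 holds and $\kappa>\kappa^*(\omega)$. Fix any $\delta\in(0,1/2]$.*

1. *For every $\alpha>0$ there is $c>0$ such that, for all large $n$ and outside a set of designs of probability at most $\alpha$, every bootstrap has $r_n\ge c$.*
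2. *No bootstrap is consistent on $\mathcal P_\delta$.*
3. *No positive semidefinite estimator $\widehat V(\mathcal D)$ has the property that, for every $\eta_n\to0$, $z^\top\widehat Vz-\operatorname{Var}(z^\top\varepsilon)\to0$ in probability uniformly over $\mathcal P_\delta$ and $z\in\mathcal Z(\eta_n)$.*

*All three statements remain true under the restriction $|W\Gamma|^2\le C_\Gamma n$, for a constant $C_\Gamma$ that depends only on $(\omega,\kappa)$.*

**Remark 3.1.** The boundary has a simple origin. Partialling out the controls mixes the error variances, so that roughly
$$\mathbb Ee_i^2\approx(1-\omega)^2\sigma_i^2+\omega(1-\omega)\bar\sigma^2,\qquad\bar\sigma^2=n^{-1}\sum_j\sigma_j^2.$$
Undoing this requires a subtraction. Under standard normal errors, the corrected squared residuals behave like $(G^2-\omega)/(1-\omega)$, and some are negative. Their diagonal matrix stays positive on a random subspace of dimension $\kappa n$ up to $\kappa=\kappa^*(\omega)$.

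This observation concerns one estimator. Its negative directions depend on the errors, so one might hope to repair them without affecting any fixed $z$. Indeed, $ee^\top$ is positive semidefinite and exactly unbiased on $\mathcal Z$, although it is not consistent. The content of Theorem 3.1 is that no repair exists.

**Remark 3.2.** The proof puts a prior on the error distributions and attaches a symmetric matrix $A$ to each of them. The posterior mean of $A$ is positive semidefinite up to a negligible error, so every bootstrap that estimates sign correlations well gives the quadratic form of $A$ an asymptotically nonnegative average. The actual errors give it a strictly negative average. Randomly drawn pairs of instruments turn this discrepancy into a lower bound on $r_n$.

**Remark 3.3.** Dividing each moment by a standard error leaves its sign unchanged. Part 1 therefore rules out consistency for the joint law of two studentized moments, whichever standard errors are used.

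**Remark 3.4.** Some condition on the controls is needed. If they are dummies for disjoint small groups, a wild bootstrap with one multiplier per group is consistent. Theorem 3.1 shows that no positive result can rest on bounds on dimensions and leverages alone. The constant $c$ is not explicit, and it necessarily shrinks with $\delta$.

## 4 A Consistent Bootstrap below the Boundary

Define
$$\hat\sigma_i^2=\frac{e_i^2-\omega_n|e|^2/n}{(1-\omega_n)^2},\qquad\widehat V=Q\operatorname{diag}(\hat\sigma_1^2,\dots,\hat\sigma_n^2)\,Q,\tag{4.1}$$
where $Q$ projects onto $\mathcal Z\cap e^\perp$. This projection removes the one direction through which $\mathcal Z$ is tied to the residuals. The *corrected bootstrap* draws $\varepsilon^*\sim N(0,\widehat V)$ when $\widehat V\succeq0$, and sets $\varepsilon^*=0$ otherwise.

**Theorem 4.1.** *Suppose Assumption 1 holds.*

1. *For every $\kappa$, every $C_0$ and every $\eta_n\to0$,*
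$$\sup_{\mathcal Q_{C_0}}\ \sup_{z\in\mathcal Z(\eta_n)}\mathbb E\Big|\sum_iz_i^2\hat\sigma_i^2-\operatorname{Var}(z^\top\varepsilon)\Big|=o_P(1).$$
2. *If $\kappa<\kappa^*(\omega)$, the corrected bootstrap is consistent on $\mathcal P_\delta$ for some $\delta=\delta(\omega,\kappa)>0$.*
3. *For every $C_0$ there is $\kappa_0(\omega,C_0)>0$ such that the corrected bootstrap is consistent on $\mathcal Q_{C_0}$ whenever $\kappa<\kappa_0$.*

**Remark 4.1.** By part 1, a normal approximation consistently estimates every distribution in (2.1), on both sides of the boundary. By polarization it also estimates $\varrho(z_1,z_2)$ for admissible pairs. Theorem 3.1 thus separates what can be estimated from what can be bootstrapped.

**Remark 4.2.** Part 2 and Theorem 3.1 identify $\kappa^*$ as the exact threshold for robustness to a fixed amount of heteroskedasticity around normal errors. For a larger class, such as $\mathcal Q_{C_0}$ with $C_0\ge30$, they show together with part 3 that the threshold lies between $\kappa_0$ and $\kappa^*$. We do not determine its value, and we do not treat $\kappa=\kappa^*(\omega)$.

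## 5 Applications

### 5.1 The Case with Unrestricted $K$

**Theorem 5.1.** *Let the rows of $W$ be i.i.d. centered normal with a nonsingular covariance matrix, and let $d_w/n\to\omega\in[0,1)$.*

1. *If $\omega=0$, the wild bootstrap with normal multipliers is consistent on every $\mathcal Q_{C_0}$, for arbitrary instruments.*
2. *If $\omega>0$, then for any instruments with $\operatorname{rank}(W,\widetilde Z)=n$, no bootstrap is consistent on any $\mathcal P_\delta$.*

**Remark 5.1.** For these controls, the condition $d_w=o(n)$ of LWZ is therefore necessary and sufficient for a bootstrap of the moments that is agnostic about $K$.

### 5.2 The Case of Least Squares

In the regression $y=W\Gamma+\varepsilon$, the least squares error in a contrast $a$ is $a^\top(\widehat\Gamma-\Gamma)=z^\top\varepsilon$, where $z=W(W^\top W)^{-1}a$. Bootstrapping $\widehat\Gamma-\Gamma$ is thus the problem of Section 2 with $\mathcal Z$ equal to the column space of $W$.

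**Theorem 5.2.** *Let $W$ be as in Theorem 5.1 with $\omega>0$, and let $\mathcal Z$ be its column space. Let $\omega_0\approx0.217$ be the unique solution of $\kappa^*(\omega_0)=\omega_0$.*

1. *If $\omega<\omega_0$, the corrected bootstrap is consistent on $\mathcal P_\delta$ for some $\delta>0$.*
2. *If $\omega>\omega_0$, all conclusions of Theorem 3.1 hold. In particular, no bootstrap of $\widehat\Gamma-\Gamma$ and no positive semidefinite estimator of its covariance matrix is consistent for all low-leverage contrasts.*

**Remark 5.2.** Beyond $\omega_0$, possible indefiniteness of a robust covariance estimator for the full coefficient vector is a necessary cost of consistency.

# Appendix

We repeatedly use concentration on the rotation group (Meckes, 2019, Theorem 5.17). If $O$ is uniform on $SO(n)$ and $F$ is $L$-Lipschitz in the Frobenius norm, then
$$\Pr\{|F(O)-\bar{\mathbb E}F(O)|>t\}\le2\exp(-cnt^2/L^2).\tag{C}$$
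The pair $(H,P)$ is a Lipschitz function of such a matrix, and $\bar{\mathbb E}H=\omega_nI$. Hence
$$\bar{\mathbb E}(H_{ii}-\omega_n)^2\le C/n,\qquad\bar{\mathbb E}H_{ij}^4\le C/n^2\quad(i\ne j).\tag{H}$$

## A Proof of Theorem 3.1

Steps 1 to 4 construct the prior and the matrix $A$ of Remark 3.2. Step 5 proves part 1, and Step 6 deduces parts 2 and 3.

### Step 1: A prior with a normal posterior

By continuity, choose $b\in(0,1)$ such that $\kappa>\kappa^*(w)$, where $w=b\omega$. Put $w_n=b\omega_n$. Given the design, draw independently
$$\varepsilon\sim N(0,I),\qquad W\Gamma\sim N\Big(0,\frac b{1-b}H\Big),\qquad\widetilde X\sim N(0,I).$$
Step 4 will express this law of $\varepsilon$ as a mixture of laws in $\mathcal P_\delta$. With $C_\Gamma=b/(1-b)$, we have $|W\Gamma|^2\le C_\Gamma n$ with probability $1-o(1)$.

Let $m=(I-bH)y$ and $\zeta=\varepsilon-m$. Since $\operatorname{Var}(y)=(I-bH)^{-1}$, we have, given the design,
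$$m\sim N(0,I-bH),\qquad\zeta\sim N(0,bH),\qquad\zeta\text{ is independent of }\mathcal D.\tag{A.1}$$

### Step 2: A positive semidefinite function of the sample

Lemma D.4 provides $\xi>0$, $c_1>0$ and a polynomial $q$ with the following property. If $h(x)=2(1-\cos\xi x)/\xi^2$ and
$$B=P\,q\big(P\operatorname{diag}h(m)\,P\big)\,P,$$
then
$$B\succeq0,\qquad\frac1n\mathbb E\sum_i\{m_i^2-w(1-w)\}B_{ii}\le-c_1+o_P(1).\tag{A.2}$$

### Step 3: Expressing $B$ as a posterior mean

For integers $j\ge1$ and $s\in[0,1]$, define
$$f_{j,s}(x)=\exp\{-(1-s)w_nj^2\xi^2/2\}\cos(j\xi x)-\exp(-j^2\xi^2/2).$$
These functions are even, bounded by $2$, and satisfy
$$\partial_sf_{j,s}=-\frac{w_n}2f_{j,s}'',\qquad\mathbb Ef_{j,s}\big(\sqrt{1-(1-s)w_n}\,G\big)=0.\tag{A.3}$$

Let $P^\circ=P-(k/n)I$. A *reduced word* $T(u,s)$ is a nonempty product in which factors $P^\circ$ alternate with *letters* $\operatorname{diag}f_{j,s}(u)$. Different letters may have different $j$, and the product may begin and end with either type of factor.

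The span of $I$ and $P^\circ$ is closed under multiplication. So is the span of $1$ and the functions $f_{j,0}$, and it contains $h$. Multiplying a reduced word on the right by $P$ or by $\operatorname{diag}h(m)$ therefore gives a combination of $I$ and reduced words. By induction,
$$B=a_0I+\sum_la_lT_l(m,0),$$
where the finite list of words does not depend on $n$ and the coefficients are deterministic and bounded. Define
$$\bar A(\varepsilon)=\text{the symmetric part of }\ P\Big\{a_0I+\sum_la_lT_l(\varepsilon,1)\Big\}P.$$
We claim that
$$\bar{\mathbb E}\,\big\|\mathbb E[\bar A(\varepsilon)\mid\mathcal D]-B\big\|_F^2\le C.\tag{A.4}$$

Since $B=PBP$ is symmetric, it suffices to treat one word $T$. Put $u_s=m+\sqrt s\,\zeta$ and $\Psi(s)=\mathbb E[T(u_s,s)\mid\mathcal D]$. Then $\Psi(0)=T(m,0)$ and $\Psi(1)=\mathbb E[T(\varepsilon,1)\mid\mathcal D]$. By (A.1) and Gaussian integration by parts,
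$$\Psi'(s)=\mathbb E\Big[\partial_sT+\frac b2\sum_{i,i'}H_{ii'}\,\partial_{u_i}\partial_{u_{i'}}T\ \Big|\ \mathcal D\Big].$$

There are two kinds of terms. Suppose first that both $u$-derivatives fall on the same letter. By (A.3), this term combines with the $s$-derivative of that letter, which is then replaced by the diagonal matrix with entries
$$\tfrac b2(H_{ii}-\omega_n)f_{j,s}''(u_{s,i}).$$
All other factors have bounded operator norm. By (H), the squared Frobenius norm of this term has bounded mean.

Suppose next that the derivatives fall on two different letters. Summing over $i,i'$ gives a term
$$b\,T_-(H\circ T_0)T_+.$$
Here $T_-$ and $T_+$ have bounded operator norm, and $T_0$ is the part of the word strictly between the two letters. Thus $T_0$ begins and ends with $P^\circ$. Its letters are evaluated at $u_s\sim N(0,I-(1-s)bH)$ and are centered as in (A.3). Lemma D.3 gives $\bar{\mathbb E}\|H\circ T_0\|_F^2\le C$, uniformly in $s$.

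Jensen's inequality and integration over $s$ now prove (A.4).

### Step 4: The error distributions and the matrix $A$

Number all occurrences of letters in $\bar A(\varepsilon)$ by $a=1,\dots,N$, and write the $a$th as $\operatorname{diag}f^{(a)}(\varepsilon)$. Fix a small $\vartheta>0$. Given everything drawn so far, draw independent signs $\theta_{ia}\in\{-1,1\}$ with means $\vartheta f^{(a)}(\varepsilon_i)$.

Given $(\theta,\Gamma)$, the errors are independent, and $\varepsilon_i$ has density proportional to
$$\phi(x)\prod_{a=1}^N\{1+\vartheta\theta_{ia}f^{(a)}(x)\}.$$
This density is even. Its ratio to $\phi$ lies between $\{(1-2\vartheta)/(1+2\vartheta)\}^N$ and the reciprocal of that number. For small $\vartheta$, every value of $\theta$ therefore indexes a member of $\mathcal P_\delta$.

Define $A=A(\theta)$ by replacing the $a$th letter of $\bar A$ with $\vartheta^{-1}\operatorname{diag}(\theta_{1a},\dots,\theta_{na})$. Different occurrences use conditionally independent signs, so
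$$A=PAP,\qquad\|A\|_{op}\le C_1,\qquad\mathbb E[A\mid\varepsilon,\mathcal D]=\bar A(\varepsilon).$$
By (A.4),
$$\Lambda_n^2:=\mathbb E\big\|\mathbb E[A\mid\mathcal D]-B\big\|_F^2=O_P(1).\tag{A.5}$$

We next evaluate the quadratic form of $A$ at the actual errors. The matrix $\bar A(\varepsilon)$ is even in each coordinate, so
$$\mathbb E\,\varepsilon^\top A\varepsilon=\mathbb E\sum_i\varepsilon_i^2\bar A_{ii}.$$
Since $m=(I-bH)\varepsilon+(1-b)W\Gamma$,
$$\begin{aligned}\mathbb E\big[m_i^2\,\big|\,|\varepsilon_1|,\dots,|\varepsilon_n|\big]&=(1-bH_{ii})^2\varepsilon_i^2+b^2\sum_{j\ne i}H_{ij}^2\varepsilon_j^2+b(1-b)H_{ii}\\&=(1-w)^2\varepsilon_i^2+w(1-w)+R_i.\end{aligned}$$
The sum over $j\ne i$ has mean $H_{ii}-H_{ii}^2$ and variance $2\sum_{j\ne i}H_{ij}^4$, so (H) gives $\max_i\bar{\mathbb E}|R_i|\to0$. The entries $\bar A_{ii}$ are bounded functions of the absolute errors. Therefore
$$\begin{aligned}(1-w)^2\,\mathbb E\,\varepsilon^\top A\varepsilon&=\mathbb E\sum_i\{m_i^2-w(1-w)\}\bar A_{ii}+o_P(n)\\&=\mathbb E\sum_i\{m_i^2-w(1-w)\}B_{ii}+o_P(n).\end{aligned}$$
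The second line follows by conditioning on $\mathcal D$ and applying (A.4) with the Cauchy–Schwarz inequality.

Let $x_0=P\varepsilon/|P\varepsilon|$. We have $|x_0^\top Ax_0-\varepsilon^\top A\varepsilon/k|\le C_1\big|1-|P\varepsilon|^2/k\big|$, and $|P\varepsilon|^2\sim\chi^2_k$. By (A.2), there is $c_2>0$ such that
$$\mathbb E\,x_0^\top Ax_0\le-c_2+o_P(1).\tag{A.6}$$

### Step 5: Random pairs of instruments

Take any bootstrap. Let $x=P\varepsilon^*/|P\varepsilon^*|$, with $x=0$ if $P\varepsilon^*=0$, and let $S=\mathbb E[xx^\top\mid\mathcal D]$. Given $\mathcal D$, the draw $x$ is independent of $\theta$. Since $B$ and $S$ are positive semidefinite, (A.5) gives
$$\mathbb E\,x^\top Ax=\mathbb E\operatorname{tr}\big(\mathbb E[A\mid\mathcal D]\,S\big)\ge-\Lambda_n\big(\mathbb E\|S\|_F^2\big)^{1/2}.\tag{A.7}$$

Fix $t\in[0,1/(4C_1)]$. Given $\theta$, and independently of everything else, draw a centered normal pair $(z_1,z_2)$ with
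$$\operatorname{Var}(z_1)=\operatorname{Var}(z_2)=P,\qquad\operatorname{Cov}(z_1,z_2)=tA.$$
With probability $1-o(1)$, uniformly in $\theta$ and the design, both squared norms are $k+o(k)$, the inner product is at most $k/4+o(k)$ in absolute value, and all coordinates are at most $2\sqrt{\log n}$ in absolute value. The normalized pair is then admissible. Given $(\theta,\Gamma,z_1,z_2)$, the sample follows a law in $\mathcal P_\delta$. With $\varrho$ computed under that law,
$$\mathbb E|\varrho^*-\varrho|\le r_n+o(1).\tag{A.8}$$

We use Sheppard's formula: for centered jointly normal variables with correlation $r$, the product of their signs has mean $(2/\pi)\arcsin r$.

First take $t=0$, so that $z_1$ and $z_2$ are independent. Let $\tilde x$ be a second, conditionally independent bootstrap draw. Averaging over $z_1$ and $z_2$ gives
$$\mathbb E(\varrho^*)^2=\mathbb E\Big(\frac2\pi\arcsin x^\top\tilde x\Big)^2\ge\frac4{\pi^2}\mathbb E(x^\top\tilde x)^2=\frac4{\pi^2}\mathbb E\|S\|_F^2.$$
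Likewise $\mathbb E\varrho^2\le\mathbb E(x_0^\top\tilde x_0)^2$, where $\tilde x_0$ comes from a copy $\tilde\varepsilon$ that is independent of $\varepsilon$ given $\theta$. This tends to zero, because $\mathbb E(\varepsilon^\top P\tilde\varepsilon)^2\le(1+\delta)^2k$ and both $|P\varepsilon|^2$ and $|P\tilde\varepsilon|^2$ are $\chi_k^2$. Since $(\varrho^*)^2\le|\varrho^*-\varrho|+|\varrho|$, (A.8) yields
$$\mathbb E\|S\|_F^2\le\frac{\pi^2}4\{r_n+o(1)\}.\tag{A.9}$$

Now fix $t>0$ so small that also $2t^2C_1^3\le c_2/2$. Sheppard's formula gives
$$\mathbb E\varrho^*=\frac2\pi\mathbb E\arcsin(t\,x^\top Ax),\qquad\mathbb E\varrho=\frac2\pi\mathbb E\arcsin(t\,x_0^\top Ax_0).$$
Using $|\arcsin u-u|\le|u|^3$, (A.6) and (A.8), we obtain
$$\mathbb E\,x^\top Ax\le-\frac{c_2}2+\frac{\pi r_n}{2t}+o_P(1).$$
Together with (A.7) and (A.9), this implies
$$\frac{c_2}2\le\frac{\pi r_n}{2t}+\frac\pi2\Lambda_n\sqrt{r_n+o(1)}+o_P(1).$$
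The constants, the variable $\Lambda_n=O_P(1)$ and the remainder terms do not depend on the bootstrap. This proves part 1.

### Step 6: Concluding the proof

Suppose a bootstrap is consistent. By part 1, we can select a deterministic sequence of designs along which $r_n\ge c$ and the left side of (2.1), with $\eta_n=2n^{-1/2}\log n$, tends to zero.

Select laws and admissible pairs with $\mathbb E|\varrho^*-\varrho|\ge c/2$. Along a subsequence, $(z_1^\top\varepsilon,z_2^\top\varepsilon)$ converges to $N(0,V)$ with $V$ nonsingular. For fixed $a\in\mathbb R^2\setminus\{0\}$, the normalization of $a_1z_1+a_2z_2$ belongs to $\mathcal Z(\eta_n)$. The cosine is even, so (2.1) gives
$$\mathbb E^*\cos(a_1z_1^\top\varepsilon^*+a_2z_2^\top\varepsilon^*)\to\exp(-a^\top Va/2)\quad\text{in probability}.$$
The left side is the characteristic function of the bootstrap pair multiplied by one independent random sign. That pair therefore converges weakly, in probability, to $N(0,V)$. The common sign does not affect $\varrho^*$, so $\mathbb E|\varrho^*-\varrho|\to0$. This contradiction proves part 2.

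If the estimator in part 3 existed, then $\varepsilon^*\sim N(0,\widehat V)$ would be a consistent bootstrap. Finally, the prior violates $|W\Gamma|^2\le C_\Gamma n$ with probability $o(1)$, which (A.8) absorbs. ∎

## B Proof of Theorem 4.1

### Step 1: Variance estimation

Let $\Sigma=\operatorname{diag}(\sigma_i^2)$, and let $v_i\ge0$ satisfy $\sum_iv_i\le1$ and $\max_iv_i\le\eta_n^2$. The sum $\sum_iv_ie_i^2$ is a quadratic form in $\varepsilon$ with matrix $M\operatorname{diag}(v)M$. Its variance is at most $C\sum_iv_i^2\le C\eta_n^2$. By Lemma D.5, its mean is
$$\sum_iv_i\{(1-\omega)^2\sigma_i^2+\omega(1-\omega)\bar\sigma^2\}+o_P(1),\tag{B.1}$$
uniformly in $v$ and $\Sigma$. Taking $v_i=1/n$ shows that $|e|^2/n$ is close to $(1-\omega)\bar\sigma^2$. Taking $v_i=z_i^2$ then proves part 1.

### Step 2: Reduction to positivity

Uniformly over $\mathcal Q_{C_0}$ and unit $z\in\mathcal Z$,
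$$|z-Qz|=\frac{|z^\top\varepsilon|}{|P\varepsilon|}=O_P(n^{-1/2}).$$
Rosenthal's inequality bounds $\mathbb Ee_i^6$, so $\max_i|\hat\sigma_i^2|=O_P(n^{1/3})$. Hence $z^\top\widehat Vz-\sum_iz_i^2\hat\sigma_i^2=o_P(1)$ uniformly. By part 1 and Lyapunov's theorem, the corrected bootstrap is consistent on any subclass on which $\sup\mathbb P(\widehat V\not\succeq0)=o_P(1)$.

### Step 3: Positivity on $\mathcal P_\delta$

We use Gordon (1988, Corollary 3.4). Let $\mathcal T$ be a closed subset of a Euclidean unit sphere, with width $\ell(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}g^\top x$ for standard normal $g$. Let $\mu_j\ge\sqrt{j-1}$ be the mean of a $\chi_j$ variable. If $\ell(\mathcal T)<\mu_j$, a uniformly random subspace of codimension $j$ meets $\mathcal T$ with probability at most $3.5\exp\{-(\mu_j-\ell(\mathcal T))^2/18\}$.

Let $\varepsilon^0\sim N(0,I)$ be independent of the design. Put
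$$e^0=M\varepsilon^0,\qquad a^0=\sqrt n\,e^0/|e^0|,\qquad\mathcal L=\mathcal Z\cap(a^0)^\perp.$$
Averaging over the design, $a^0$ is uniform on the sphere of radius $\sqrt n$. Given $a^0$, the space $\mathcal L$ is a uniformly random subspace of $(a^0)^\perp$ with codimension $(1-\kappa+o(1))n$.

Each density in $\mathcal P_\delta$ equals $(1-\delta)\phi+\delta q_i$ for a density $q_i\le2\phi$. We can therefore couple $\varepsilon$ with $\varepsilon^0$, independently across $i$, so that $\mathbb E(\varepsilon_i-\varepsilon_i^0)^2\le3\delta$. Uniformly over $\mathcal P_\delta$, with probability tending to one,
$$|\varepsilon-\varepsilon^0|^2\le4\delta n,\qquad|e^0|^2\ge(1-\omega)n/2,\qquad|Pe^0|^2\ge\kappa n/2.$$
On this event, $a=\sqrt n\,e/|e|$ satisfies $|a-a^0|\le C\sqrt{\delta n}$, where $C$ does not depend on $\delta$. A unit vector $x\in\mathcal Z\cap e^\perp$ has $|x^\top Pe^0|=|x^\top(e^0-e)|\le2\sqrt{\delta n}$, so it lies within $C\sqrt\delta$ of a unit vector in $\mathcal L$.

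Let $\mathcal T$ consist of the unit vectors $x'\perp a^0$ for which there are a unit vector $x$ and a vector $a$ with
$$|x-x'|\le C\sqrt\delta,\qquad|a-a^0|\le C\sqrt{\delta n},\qquad\sum_ia_i^2x_i^2\le\omega_n.$$
This set is closed and depends only on $a^0$. On the event above, $\widehat V\not\succeq0$ implies that $\mathcal L$ meets $\mathcal T$.

Let $s$ attain the maximum in (3.1), and put $\psi(u)=(\omega_n+s)/(u^2+s)$. For $x$ and $a$ as above, $\sum_i(a_i^2+s)x_i^2\le\omega_n+s$. Since $\psi$ is Lipschitz, two applications of the Cauchy–Schwarz inequality give
$$(g^\top x)^2\le\sum_ig_i^2\psi(a_i)\le\sum_ig_i^2\psi(a_i^0)+C\sqrt{\delta n}\Big(\sum_ig_i^4\Big)^{1/2}.$$
Also $n^{-1}\sum_i\psi(a_i^0)\to\mathbb E\{(\omega+s)/(G^2+s)\}=1-\kappa^*(\omega)$ in probability. Consequently,
$$\frac{\ell(\mathcal T)}{\sqrt n}\le\{1-\kappa^*(\omega)+C\sqrt\delta\}^{1/2}+C\sqrt\delta+o_P(1).$$
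For small $\delta$, the limit of the right side is below $\sqrt{1-\kappa}$. By Gordon's theorem, $\mathcal L$ misses $\mathcal T$ with probability tending to one. This event involves only the design and $\varepsilon^0$, so the conclusion is uniform over $\mathcal P_\delta$. Step 2 gives part 2.

### Step 4: Positivity on $\mathcal Q_{C_0}$

Put $\mu=(1-\omega)^2/C_0$ and $\tau=\omega(1-\omega)\bar\sigma^2\le C_0$. By Step 1, $\omega_n|e|^2/n=\tau+o_P(1)$. It suffices to show that, with probability tending to one, $\sum_ix_i^2e_i^2\ge\tau+\mu/8$ for all unit $x\in\mathcal Z$. We choose constants $\gamma,L,T,r$ in this order, and then $\kappa_0$. The unit sphere of $\mathcal Z$ has an $r$-net of at most $(3/r)^k$ points.

Choose $\gamma>0$ with $\gamma(C_0+\mu)\le\mu/4$, and $L$ with $\mathbb E\min(G^2,L)>1-\gamma/2$. Let $v_i(x)=\min(x_i^2,L/n)$. The function $(\sum_iv_i(x))^{1/2}$ is 1-Lipschitz. For uniform $x$ on the sphere, its square converges to $\mathbb E\min(G^2,L)$. By (C) and a union bound over a net that rotates with $\mathcal Z$, if $\kappa$ is small then with probability tending to one
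$$\sum_iv_i(x)\ge1-\gamma\quad\text{for all unit }x\in\mathcal Z.$$

Let $\varepsilon_i'$ be $\varepsilon_i1\{|\varepsilon_i|\le T\}$ minus its mean, and put $e'=M\varepsilon'$ and $F(x)=\sum_iv_i(x)e_i'^2$. We have $\mathbb E(\varepsilon_i-\varepsilon_i')^2\le C_0/T^4$. For large $T$, (B.1) applied to $\varepsilon'$ gives $\mathbb EF(x)\ge\tau+\mu/2$ for all unit $x\in\mathcal Z$, on a set of designs whose probability tends to one.

Two standard inequalities apply to the bounded independent variables $\varepsilon_i'$, with constants depending on $T$. A quadratic form with matrix $U$ deviates from its mean by more than $t$ with probability at most $2\exp\{-c\min(t^2/\|U\|_F^2,\ t/\|U\|_{op})\}$ (Rudelson and Vershynin, 2013). A convex 1-Lipschitz function deviates from its median by more than $t$ with probability at most $4\exp(-ct^2)$ (Talagrand, 1995).

The matrix of $F(x)$ has $\|U\|_{op}\le L/n$ and $\|U\|_F^2\le L/n$. The first inequality gives $F(x)\ge\tau+\mu/3$ except with probability $2\exp(-cn)$. The second, applied to $(\sum_ie_i'^4)^{1/4}$, gives $\sum_ie_i'^4\le Cn$ with probability tending to one. On that event,
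$$|F(x)-F(x')|\le2\sqrt{L/n}\,|x-x'|\Big(\sum_ie_i'^4\Big)^{1/2}\le C|x-x'|.$$
Taking $r$ small and then $\kappa$ small, a union bound yields $F(x)\ge\tau+\mu/4$ for all unit $x\in\mathcal Z$.

Finally, with probability tending to one,
$$\Big(\sum_ix_i^2e_i^2\Big)^{1/2}\ge F(x)^{1/2}-\sqrt{L/n}\,|\varepsilon-\varepsilon'|\ge F(x)^{1/2}-\frac{\sqrt{2LC_0}}{T^2}.$$
The right side is at least $(\tau+\mu/8)^{1/2}$ if $T$ was chosen large enough. This proves part 3. ∎

## C Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** If $\omega=0$, then (C) gives $\max_iH_{ii}=o_P(1)$. For unit $z$,
$$\mathbb E\sum_iz_i^2(e_i-\varepsilon_i)^2\le C\max_iH_{ii},\qquad\operatorname{Var}\Big(\sum_iz_i^2\varepsilon_i^2\Big)\le C\max_iz_i^2.$$
Thus $\sum_iz_i^2e_i^2$ is uniformly consistent for $\operatorname{Var}(z^\top\varepsilon)$ on $\mathcal Z(\eta_n)$. The wild bootstrap law of $z^\top\varepsilon^*$ is centered normal with this variance, which proves part 1.

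In part 2, $P=M$ whatever the instruments are. Hence $(H,P)$ is a uniformly rotated pair with $\kappa=1-\omega>\kappa^*(\omega)$, and Appendix A applies. ∎

**Theorem 5.2.** Existence and uniqueness of $\omega_0$ follow from Lemma D.1. Here $P=H$ and $\kappa=\omega$. Appendix A and its lemmas use only that $(H,P)$ is a uniformly rotated pair, so part 2 follows. Appendix B uses $PH=0$ only to bound $|z-Qz|$ in Step 2 and the distance from $x$ to $\mathcal L$ in Step 3. Both are zero when $P=H$, because then $Q=H$ and $\mathcal L=\mathcal Z$. This proves part 1. ∎

## D Additional Lemmas

**Lemma D.1.** *The maximum in (3.1) is attained. On $(0,1)$, $\kappa^*$ is continuous and strictly decreasing, and $0<\kappa^*(\omega)<1-\omega$. As $\omega\to0$, $1-\kappa^*(\omega)\sim\sqrt{2\pi\omega}$.*

*Proof.* The objective equals $1-(\omega+s)J(s)$, where
$$J(s)=\mathbb E\frac1{G^2+s}=\frac{\mathbb P(G>\sqrt s)}{\sqrt s\,\phi(\sqrt s)}.$$
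It tends to $-\infty$ as $s\to0$ and is asymptotic to $(1-\omega)/s$ as $s\to\infty$. The maximum is therefore attained and positive. By Jensen's inequality, the objective is at most $(1-\omega)/(1+s)<1-\omega$.

An attained maximum of strictly decreasing affine functions of $\omega$ is strictly decreasing and convex, hence continuous. Taking $s=\omega$ shows that $\min_s(\omega+s)J(s)\to0$ as $\omega\to0$. Since $sJ(s)$ is increasing, the minimizer tends to zero. The expansion follows from $J(s)\sim\sqrt{\pi/(2s)}$. ∎

**Lemma D.2.** *Let $\lambda\in[0,1]$ and $\gamma^2=1-\lambda\omega_n$, and let $u\sim N(0,I-\lambda H)$ given the design. Then $(u,H,P)$ can be coupled with a copy $(\widetilde H,\widetilde P)$ of $(H,P)$ and a vector $g\sim N(0,I)$ independent of that copy, so that, uniformly in $\lambda$,*
$$\|H-\widetilde H\|_F+\|P-\widetilde P\|_F\le C,\qquad\bar{\mathbb E}|u-\gamma g|^2\le C.$$

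*Proof.* Start from $(g,\widetilde H,\widetilde P)$ and put $\tilde u=(I-\lambda\widetilde H)^{1/2}g$. Let $O$ be the reflection that exchanges $\tilde u/|\tilde u|$ and $g/|g|$, or the identity if they coincide. Define
$$(u,H,P)=(O\tilde u,\ O\widetilde HO,\ O\widetilde PO).$$
The construction commutes with orthogonal transformations, so this triple has an orthogonally invariant law. So does $(\tilde u,\widetilde H,\widetilde P)$, and the two triples always lie in the same orbit. Applying an independent uniform orthogonal matrix to each shows that they have the same law.

The first bound follows from $\|O-I\|_F\le2$. For the second, $u=(|\tilde u|/|g|)g$. With $\hat g=g/|g|$,
$$|u-\gamma g|=\big||\tilde u|-\gamma|g|\big|\le\gamma^{-1}|g|\,\big|\hat g^\top\widetilde H\hat g-\omega_n\big|.$$
The last two factors are independent, with second moments $n$ and $O(1/n)$. ∎

**Lemma D.3.** *In the setting of Lemma D.2, let $f_1,\dots,f_j$ be bounded Lipschitz functions with $\mathbb Ef_a(\gamma G)=0$, where $j\ge0$. Let*
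$$T=P^\circ\operatorname{diag}f_1(u)\,P^\circ\cdots\operatorname{diag}f_j(u)\,P^\circ.$$
*Then $\bar{\mathbb E}\|H\circ T\|_F^2\le C$. The constant depends on the functions only through their bounds and Lipschitz constants.*

*Proof.* We first establish a trace bound by the standard Schwinger–Dyson argument (see Anderson, Guionnet and Zeitouni, 2010, Section 5.4). Let $Y$ be a nonempty product in which $P^\circ$ alternates with deterministic, bounded, traceless diagonal matrices. We claim that
$$\bar{\mathbb E}(\operatorname{tr}Y)^2\le C.\tag{D.1}$$
The trace is $C\sqrt n$-Lipschitz in the rotation, so its variance is bounded by (C). We bound its mean by induction on the length of $Y$. Products of length one have trace zero.

If the length is odd and at least three, the two end factors have the same type. By cyclicity of the trace, multiply them together. Their product is a traceless factor of the same type plus a bounded multiple of $I$. This reduces the claim to two shorter nonempty products.

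If the length is even, we may assume that $Y$ starts with $P^\circ$. Let $J=E_{ii'}-E_{i'i}$, where $E_{ii'}$ is a matrix unit. The law of $P$ is invariant under conjugation by $\exp(tJ)$. Differentiate $\bar{\mathbb E}Y_{ii'}$ at $t=0$ and sum over $i,i'$, using
$$\sum_{i,i'}(UJV)_{ii'}=\operatorname{tr}U\operatorname{tr}V-\operatorname{tr}(UV^\top).$$
The last trace is $O(n)$ for matrices of bounded operator norm. Hence
$$\sum_{Y=UP^\circ V}\bar{\mathbb E}\big[\operatorname{tr}U\operatorname{tr}(P^\circ V)-\operatorname{tr}(UP^\circ)\operatorname{tr}V\big]=O(n),$$
where the sum runs over the occurrences of $P^\circ$. The first occurrence has $U=I$ and contributes $n\bar{\mathbb E}\operatorname{tr}Y$. In every other term, all four traces are of shorter nonempty alternating products, so the term is $O(1)$ by induction. This proves (D.1).

Now use the coupling of Lemma D.2. Form $\widetilde T$ from $T$ by replacing $P$ with $\widetilde P$, and each $\operatorname{diag}f_a(u)$ with the traceless part of $\operatorname{diag}f_a(\gamma g)$. The centering assumption gives $\bar{\mathbb E}\{\sum_if_a(\gamma g_i)\}^2\le Cn$. Telescoping the product then gives $\bar{\mathbb E}\|T-\widetilde T\|_F^2\le C$. Since the entries of $H$ and $\widetilde T$ are bounded,
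$$\|H\circ T\|_F\le\|T-\widetilde T\|_F+C\|H-\widetilde H\|_F+\|\widetilde H\circ\widetilde T\|_F.$$
It remains to bound the last term, which we do conditionally on $g$.

For $i\ne i'$, conjugating $\widetilde P$ by a sign change of coordinate $i$ shows that $\widetilde T_{ii'}$ has mean zero. By (C), its fourth moment is $O(n^{-2})$. Together with (H), this gives $\sum_{i\ne i'}\bar{\mathbb E}\widetilde H_{ii'}^2\widetilde T_{ii'}^2\le C$.

Each diagonal entry of $\widetilde T$ has variance $O(1/n)$, again by (C). Let $D$ be the diagonal matrix of their means. The sum of the squared means equals $\bar{\mathbb E}\operatorname{tr}(\widetilde TD)$. Splitting $D$ into a traceless matrix and a multiple of $I$, we see from (D.1) that this is $O(1)$. ∎

**Lemma D.4.** *In the setting of Step 1 of Appendix A, there are $\xi>0$, $c_1>0$ and a polynomial $q$ for which (A.2) holds.*

*Proof.* Choose $t\in(0,w)$ with $\kappa>\kappa^*(t)$. Let $g\sim N(0,I)$ be independent of $P$. We first show that the compression of $\operatorname{diag}(g_i^2)$ to $\mathcal Z$ has at least $cn$ eigenvalues below $t$, with probability tending to one.

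Represent $\mathcal Z$ as the column space of an $n\times k$ matrix $U$ with i.i.d. standard normal entries. By Sylvester's law of inertia, we must count the negative eigenvalues of $k^{-1}U^\top\operatorname{diag}(g_i^2-t)U$. By Silverstein and Bai (1995, Theorem 1.1), the spectral distribution of this matrix converges to a law $F$ whose Stieltjes transform $\mathsf m(z)=\int(x-z)^{-1}dF(x)$ satisfies
$$z=-\frac1{\mathsf m}+\frac1\kappa\,\mathbb E\frac\tau{1+\tau\mathsf m},\qquad\tau=G^2-t,\quad\operatorname{Im}z>0.\tag{D.2}$$

Suppose $F$ has no mass on $(-\infty,0)$. Then $\mathsf m$ extends continuously to real $z<0$ and is positive there. Taking imaginary parts in (D.2) gives $\mathbb E\{\tau^2/|1+\tau\mathsf m|^2\}\le\kappa/|\mathsf m|^2$. By Fatou's lemma, this bound persists at real $z<0$.

The density of $\tau$ is bounded away from zero on $(-t,0)$, so the expectation would be infinite if $-1/\mathsf m\in[-t,0)$. Hence $1/\mathsf m=t+s$ for some $s>0$. We may now pass to the limit in (D.2), which gives
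$$\kappa(1+z\mathsf m)=\mathbb E\frac{G^2-t}{G^2+s}\le\kappa^*(t).$$
Since $\mathsf m<1/t$, letting $z\uparrow0$ yields $\kappa\le\kappa^*(t)$, a contradiction. The eigenvalue count follows.

Next let $\gamma^2=1-w$, $D=\operatorname{diag}(\gamma^2g_i^2)$ and $D_h=\operatorname{diag}h(\gamma g)$. Since
$$0\le x^2-h(x)\le\xi^2x^4/12,$$
the compression of $D_h$ has at least $cn$ eigenvalues below $\gamma^2t$. Let $\psi:\mathbb R\to[0,1]$ be continuous, equal to one below $\gamma^2t$ and zero above $\gamma^2w$. With $B_0=P\psi(PD_hP)P$,
$$\operatorname{tr}\{B_0(D-\gamma^2wI)\}\le\operatorname{tr}\{B_0(D_h-\gamma^2wI)\}+\operatorname{tr}(D-D_h)\le-cn\gamma^2(w-t)+\frac{\xi^2}{12}\sum_ig_i^4.$$
Fix $\xi$ small enough that, for some $c_1>0$, this is at most $-2c_1n$ with probability tending to one.

The spectrum of $PD_hP$ lies in $[0,4/\xi^2]$. Choose a polynomial $q$ with $\psi\le q\le\psi+c_1/2$ on that interval. Replacing $\psi$ by $q$ preserves positive semidefiniteness and increases the trace by at most $(c_1/2)\operatorname{tr}D$. Thus the trace is at most $-c_1n$ with probability tending to one.

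Finally, apply Lemma D.2 with $\lambda=b$. Because $q$ is a polynomial and $h$ is bounded and Lipschitz, passing from the independent pair $(\gamma g,\widetilde P)$ to $(m,P)$ changes this trace by $o(n)$ in $L^1$. The trace divided by $n$ is uniformly integrable, so the positive part of
$$\frac1n\sum_i\{m_i^2-w(1-w)\}B_{ii}+c_1$$
tends to zero in $L^1$. Conditioning on the design gives (A.2). ∎

**Lemma D.5.** *Fix $C_0$ and $\eta_n\to0$. Uniformly over diagonal $\Sigma$ with entries $\sigma_i^2\in[0,C_0]$, and over weights $v_i\in[0,\eta_n^2]$ with $\sum_iv_i\le1$,*
$$\sum_iv_i\big|(M\Sigma M)_{ii}-(1-\omega)^2\sigma_i^2-\omega(1-\omega)\bar\sigma^2\big|=o_P(1).$$

*Proof.* By (H), $\bar{\mathbb E}M_{ii}^2\to(1-\omega)^2$. By symmetry and idempotence, $\bar{\mathbb E}M_{ij}^2=\bar{\mathbb E}(M_{ii}-M_{ii}^2)/(n-1)$ for $j\ne i$. It therefore suffices to treat
$$\Delta_i(\Sigma)=(M\Sigma M)_{ii}-\bar{\mathbb E}(M\Sigma M)_{ii}.$$
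This is bounded by $C_0$ and is 2-Lipschitz in $\Sigma$ for the operator norm.

Fix $t>0$ and an integer $j$. For a set $\mathcal I$ of $j$ indices, $\sum_{i\in\mathcal I}\Delta_i$ is $C\sqrt j$-Lipschitz in the rotation. By (C), its absolute value exceeds $jt$ with probability at most $2\exp(-cnjt^2)$. Take a union bound over the at most $n^j$ sets and over a $t$-net of at most $(1+C_0/t)^n$ matrices $\Sigma$.

If $j$ is a large enough constant, then with probability tending to one, $|\sum_{i\in\mathcal I}\Delta_i(\Sigma)|\le3jt$ for all $\mathcal I$ and $\Sigma$. For each $\Sigma$, fewer than $2j$ indices then have $|\Delta_i|>3t$. Hence
$$\sum_iv_i|\Delta_i|\le3t+2jC_0\eta_n^2.$$
Since $t$ is arbitrary, the lemma follows. ∎
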